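# Proportionally Fair Clustering with Personal Trade-offs Between Centroid and Non-Centroid Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-centroid clustering, an agent cares both about her distance to her cluster's center and about her distance to its farthest member. Cookson, Shah, and Yu (2025) show that the core can be approximated within a constant when all agents add these two distances with the same weights. We ask whether the agents need to agree at all.

Our main result is that, in any metric space, they do not. A clustering in the 49-core exists even if each agent combines the two distances by her own monotone subadditive function. This covers every mixture of centroid and non-centroid agents. The proof rests on a new approximate min–max theorem for clustering with personal bounds on both distances. The same theorem gives a polynomial-time constant approximation against coalitions of size $2n/k$.

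Neither hypothesis can be dropped. Without subadditivity, no finite approximation is possible. If the two distances come from different metrics, a common trade-off always admits a 3-core, but a single agent with a different trade-off can rule out every finite approximation.

## 1 Introduction

A clustering gives each agent two things: a center, and the company of other agents. The theory of proportional fairness first treated them separately. Chen et al. (2019) measure an agent's loss by her distance to the center. Caragiannis et al. (2024) measure it by her distances to the other members. Both aim for the *core*: when $n$ agents are divided into $k$ clusters, no $n/k$ of them should all gain substantially by starting their own cluster.

Cookson et al. (2025) bring the two models together. For each weight $\lambda$, they obtain a constant approximation to the core when every agent's loss is $1-\lambda$ times her centroid loss plus $\lambda$ times her non-centroid loss. They also show that the clustering must depend on $\lambda$, since in general no clustering is approximately fair for both $\lambda=0$ and $\lambda=1$.

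This assumes that the whole population shares one weight. In the motivating applications, however, the weight is part of an agent's preferences. One resident wants the nearest school, while her neighbor wants classmates who live close by. One student cares about the project topic, and another only about her teammates. To our knowledge, no finite core approximation was known even for populations in which each agent is a pure centroid agent or a pure non-centroid agent.

The obstacle is that existing arguments process agents in a single order, from the most demanding to the least. A cluster built for a demanding agent is then nearly good enough for her less demanding neighbors. With personal trade-offs there is no such order. One agent may insist on a very close center and tolerate a huge cluster, while her neighbor tolerates a more distant center but insists on a small cluster. We cannot afford to serve them separately, because the coalition size $n/k$ leaves no spare clusters.

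### 1.1 Our Results

We let agent $i$ have loss $f_i(a,b)$, where $a$ is her centroid loss, $b$ is her non-centroid loss, and $f_i$ is any monotone subadditive function. Table 1 summarizes the results.

| Trade-offs | Single metric | Dual metric |
|---|---|---|
| Common, subadditive | $3$ (Theorem 6) | $3$ (Theorem 6) |
| Personal, subadditive | $\mathbf{49}$ (Theorem 2) | $\infty$ (Theorem 5) |
| Common, geometric mean | $\infty$ (Theorem 4) | $\infty$ (Theorem 4) |

*Table 1: Core approximations that always exist. An entry $\infty$ means that no finite factor can be guaranteed. The first row was previously known for linear trade-offs.*

Our main result is Theorem 2. Its constant depends neither on the number of different trade-offs nor on how far apart they are. It uses at most $k$ clusters and protects coalitions of the original size $n/k$.

The main tool is Theorem 1. Suppose each agent names one tolerance for each of her two distances. We efficiently find a partition that meets all tolerances up to a constant factor. We also find equally many agents, no two of whom can share a cluster that meets their tolerances exactly.

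Theorem 2 is existential. If deviating coalitions must have size $2n/k$, a simple adjustment process built on Theorem 1 achieves factor $73$ in polynomial time (Theorem 3). We have not optimized either constant.

When every agent is a feasible center, all our positive results can place each center inside its own cluster, a property that Cookson et al. (2025) ask for.

### 1.2 Related Work

For centroid clustering, Chen et al. (2019) achieve the $(1+\sqrt2)$-core, and Cookson et al. (2026a) prove a lower bound of $2.1508$. For non-centroid clustering with maximum loss, Caragiannis et al. (2024) achieve the $2$-core, and Bredereck et al. (2025) show that the exact core can be empty. The closest work is Cookson et al. (2025). For a common linear trade-off, even with two metrics, they obtain factor $3$ existentially and $3+2\sqrt3$ in polynomial time.

Cookson et al. (2026b) obtain factor $2$ for centroid clustering when every agent is a feasible center. They find a fractional solution using Scarf's (1967) theorem and round it greedily. We follow this two-step plan, and our proof of Theorem 6 adapts their rounding. The rounding needed for personal trade-offs is our main technical contribution.

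With only a tolerance for the center, our rounding problem is priority $k$-center (Plesník, 1987). We borrow from Bajpai et al. (2021) the idea of grouping radii into geometric scales, selecting well-separated representatives at each scale, and linking them across scales. Relaxing the coalition size is standard in committee selection (Jiang et al., 2020) and is also used by Caragiannis et al. (2024).

## 2 Preliminaries

### 2.1 Clustering Model

An instance has a set $\mathcal N$ of $n$ agents, a finite nonempty set $\mathcal M$ of feasible centers, and a positive integer $k$. A *cluster* is a pair $(C,x)$ with $C\subseteq\mathcal N$ and $x\in\mathcal M$. A *clustering* $\mathcal X$ consists of at most $k$ clusters whose member sets partition $\mathcal N$. Centers may repeat. We write $\ell_i(C,x)$ for the loss of agent $i\in C$, and $\ell_i(\mathcal X)$ for her loss in her cluster of $\mathcal X$.

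### 2.2 Loss Functions

A *trade-off* is a function $f:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ that is nondecreasing in each argument. It is *subadditive* if
$$f(a+a',b+b')\le f(a,b)+f(a',b').$$
Examples include $(1-\lambda)a+\lambda b$ for $\lambda\in[0,1]$, all monotone norms, and $\varphi(a)+\psi(b)$ for nonnegative, nondecreasing, concave $\varphi$ and $\psi$.

**Dual metric loss:** Given pseudometrics $d^c$ on $\mathcal N\cup\mathcal M$ and $d^m$ on $\mathcal N$, and a trade-off $f_i$ for each agent, let
$$\ell_i(C,x)=f_i\Big(d^c(i,x),\ \max_{j\in C}d^m(i,j)\Big).$$

**Single metric loss:** This is the case in which both distances are measured by one pseudometric $d$ on $\mathcal N\cup\mathcal M$.

The trade-off is *common* if all $f_i$ are equal. In either model, removing members from a cluster never hurts those who remain. For running times, we assume that distances are rational and that each $f_i$ can be evaluated in polynomial time.

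### 2.3 Proportional Fairness Guarantees

**Definition 1 (The Core).** A clustering $\mathcal X$ is in the *$(\alpha,\beta)$-core* if every cluster $(S,y)$ with $|S|\ge\beta n/k$ has a member $i$ with $\ell_i(\mathcal X)\le\alpha\,\ell_i(S,y)$. The *$\alpha$-core* is the $(\alpha,1)$-core.

## 3 Clustering with Two Tolerances

Fix a pseudometric $d$. Give each agent a *center tolerance* $r_i\ge0$ and a *member tolerance* $R_i\ge0$.

**Definition 2 (Conflict).** Agents $i$ and $j$ *conflict* if $d(i,j)>\min\{r_i+r_j,\ R_i,\ R_j\}$.

Conflicting agents cannot share a cluster that meets the tolerances of both. Hence $q$ pairwise conflicting agents force $q$ clusters. We show that, up to a constant factor in the distances, this is the only obstruction.

**Theorem 1.** *Given any tolerances, one can compute in polynomial time a partition of $\mathcal N$ into some number $q$ of parts, together with $q$ pairwise conflicting agents, such that any two agents $i,j$ in the same part satisfy*
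$$d(i,j)\le 24\min\{\max(r_i,r_j),\ R_i,\ R_j\}.\tag{1}$$

**Normalization:** We may assume $0<r_i\le R_i$ for all $i$. First replace each $r_i$ by $\min(r_i,R_i)$. This preserves the conflict relation and only strengthens (1).

Next choose $\varepsilon>0$ such that $24\varepsilon$ is less than every positive distance between agents, and raise every tolerance below $\varepsilon$ to $\varepsilon$. This creates no new conflicts. If it changes the right side of (1), the new value is $24\varepsilon$, which forces $d(i,j)=0$. So (1) for the new tolerances implies (1) for the old ones.

**Algorithm description:** The *scale* of agent $i$ is the integer power of $4$, denoted $\rho_i$, with $\rho_i/4<r_i\le\rho_i$. Algorithm 1 visits the scales from small to large. It selects some agents as *leaders* and arranges them in a forest. We write $T(v)$ for the set consisting of leader $v$ and her descendants.

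Each part $Q$ has a *cap* $D_Q$, which will bound its diameter up to a constant, and a *host* $h_Q$, which is a leader. At scale $\rho$, a part is *closed* if $D_Q\le\rho/4$ and *open* otherwise. A new group of agents joins the nearby open part with the smallest cap, as in earliest-deadline-first scheduling. This saves the more tolerant parts for larger scales.

> **Algorithm 1: Two-Tolerance Partition**
>
> For each scale $\rho$ that occurs, in increasing order, let $U$ be the set of agents of scale $\rho$ and do the following.
>
> 1. For each $i\in U$: if some closed part $Q$ and some $w\in T(h_Q)$ satisfy $d(i,w)\le D_Q$, move $i$ from $U$ into one such $Q$. We say that $i$ is *absorbed*.
> 2. While $U\neq\emptyset$:
>    - (a) Choose a leader $v\in U$ with the smallest $R_v$. Remove her *group* $G_v=\{i\in U:d(i,v)\le3\rho\}$ from $U$.
>    - (b) Add $v$ to the forest. Her children are the current roots $u$ of scale less than $\rho$ for which some $w\in T(u)$ satisfies $d(v,w)\le\rho+\rho_w$.
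>    - (c) Among the open parts with host in $T(v)$, let $Q^*$ have the smallest cap. If there are none, create an empty part $Q^*$ with cap $R_v$ and host $v$. Add $G_v$ to $Q^*$ and set $D_{Q^*}\gets\min(D_{Q^*},R_v)$.
>    - (d) Make $v$ the host of every open part with host in $T(v)$.

Since $R_v\ge r_v>\rho/4$, the part $Q^*$ is still open after step (c). A closed part stays closed, and its cap and host never change again. A host is only ever replaced by one of her ancestors. The set $T(v)$ is fixed once $v$ has been processed.

We begin with the geometry of the forest.

**Lemma 1.**

*(i) If $w\in T(v)$, then $d(v,w)+\rho_w\le2\rho_v$.*

*(ii) Two distinct leaders conflict if neither is an ancestor of the other.*

*Proof.* By the triangle inequality, statement (i) for a leader $u$ implies
$$d(w,w')+\rho_w+\rho_{w'}\le4\rho_u\quad\text{for all }w,w'\in T(u).\tag{2}$$
We prove (i) by induction. It is clear for $w=v$. Otherwise $w\in T(u)$ for a child $u$ of $v$. Then $\rho_u\le\rho_v/4$, and some $w'\in T(u)$ satisfies $d(v,w')\le\rho_v+\rho_{w'}$. By (2),
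$$d(v,w)+\rho_w\le\rho_v+\rho_{w'}+d(w',w)+\rho_w\le\rho_v+4\rho_u\le2\rho_v.$$

For (ii), two leaders of the same scale $\rho$ are more than $3\rho$ apart, so they conflict. Now suppose that $\rho_w<\rho_v=\rho$ and that leaders $v,w$ do not conflict. Then $d(v,w)\le\rho+\rho_w$.

Let $u$ be the root of $w$'s tree at the start of scale $\rho$. If an earlier leader $v'$ of scale $\rho$ had taken $u$ as a child, then (2) would give $d(v,v')\le2\rho+4\rho_u\le3\rho$, which is impossible. So $u$ is still a root when $v$ is processed. Step (b) then makes $v$ an ancestor of $w$. ∎

**Lemma 2.** *Every part satisfies (1).*

*Proof.* Let $Q$ have final cap $D$ and final host $v$. The part was open just after $v$ was processed. Its cap has not changed since, because that would have changed its host. Hence $\rho_v<4D$.

Each leader whose group joined $Q$ became its host at that time. These leaders therefore lie on a single path leading up to $v$. If $i\in G_u$ and $u'$ is $u$ or an ancestor of $u$, then
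$$d(i,u')\le3\rho_{u'}.\tag{3}$$
For $u'=u$, this is the definition of $G_u$. Otherwise Lemma 1(i) gives $d(i,u')\le3\rho_u+2\rho_{u'}-\rho_u\le3\rho_{u'}$.

By (3), a member who joined with a group is within $3\rho_v<12D$ of $v$. An absorbed member joined when the cap and host were already final, so she is within $D+2\rho_v<9D$ of $v$. Thus $Q$ has diameter at most $24D$.

A member $i\in G_u$ has $R_i\ge R_u\ge D$. An absorbed member $i$ has $R_i\ge r_i>\rho_i/4\ge D$. This proves (1), except for the bound $24\max(r_i,r_j)$ when both agents joined with groups.

In that case, say $i\in G_u$ and $j\in G_{u'}$, where $u'$ is $u$ or an ancestor of $u$. Then (3) gives $d(i,j)\le6\rho_{u'}=6\rho_j<24r_j$. ∎

It remains to find as many pairwise conflicting agents as there are parts. The leaders who created the parts need not work. A part may close early because another agent lowered its cap, and a later creator may then not conflict with the earlier one. We handle this by proving a stronger statement, with a separate certificate for every threshold on the caps.

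Let $\mathcal Q(v)$ be the set of parts with host in $T(v)$ just after $v$ is processed, with their caps and hosts at that moment.

**Lemma 3.** *For every leader $v$ and every $t\in[0,\infty]$, there is a set $W(v,t)\subseteq T(v)$ of pairwise conflicting leaders such that:*

*(i) $|W(v,t)|$ equals the number of parts in $\mathcal Q(v)$ with cap at most $t$;*

*(ii) every $w\in W(v,t)$ has a* guard*, meaning a part $Q\in\mathcal Q(v)$ with $R_w\le D_Q\le t$ and $w\in T(h_Q)$.*

Several leaders may share a guard.

*Proof.* We use induction on the order in which leaders are processed. Let $\rho=\rho_v$. For every threshold $s$, define
$$W^-(s)=\bigcup_{u\text{ a child of }v}W(u,s).$$
This set is pairwise conflicting, by induction and Lemma 1(ii).

For each child $u$, the caps and hosts in $\mathcal Q(u)$ do not change between the processing of $u$ and that of $v$. So, just before step (c) for $v$, the set $W^-(s)$ satisfies (i) and (ii) with threshold $s$ for the parts hosted in $T(v)$. Step (d) preserves guards, because it only enlarges the sets $T(h_Q)$. We distinguish three cases according to the effect of step (c).

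*Case 1: Step (c) neither creates a part nor lowers a cap, or $R_v>t$.* The parts with cap at most $t$, and their caps, are unchanged. Take $W(v,t)=W^-(t)$.

In the remaining cases, step (c) creates $Q^*$ or lowers its cap, and the new cap satisfies $\rho/4<R_v\le t$.

*Case 2: Another open part $Q'\in\mathcal Q(v)$ has cap at most $t$.* Then $Q^*$ is not new. Since step (c) chose the smallest cap, the old cap of $Q^*$ was at most $D_{Q'}\le t$. So the number of parts with cap at most $t$ is unchanged.

Take $W(v,t)=W^-(t)$. A leader $w$ previously guarded by $Q^*$ has $R_w\le D_{Q'}$, and $Q'$ now has host $v$. Hence $Q'$ guards her. All other guards remain valid.

*Case 3: No other open part in $\mathcal Q(v)$ has cap at most $t$.* The parts with cap at most $t$ are then $Q^*$ and the closed parts. Take
$$W(v,t)=W^-(\rho/4)\cup\{v\},$$
which has the required size. The part $Q^*$ guards $v$. Each $w\in W^-(\rho/4)$ keeps her guard $Q$, which is closed. Since $w\in T(h_Q)$ and $v$ was not absorbed in step 1, we have $d(v,w)>D_Q\ge R_w$. So $v$ conflicts with $w$. ∎

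*Proof of Theorem 1.* Run Algorithm 1, which takes polynomial time because at most $n$ scales occur. Lemma 2 gives (1).

Take the union of $W(v,\infty)$ over the roots $v$ of the final forest. By Lemma 3 its size is the number of parts, and by Lemmas 1(ii) and 3 it is pairwise conflicting. The proof of Lemma 3 computes it with one recursive call per leader. ∎

Centers can now be added.

**Corollary 1.** *If every agent $i$ has a feasible center within distance $r_i$, then each part $C$ from Theorem 1 can be assigned a center $x$ such that every $i\in C$ satisfies*
$$d(i,x)\le25r_i\qquad\text{and}\qquad\max_{j\in C}d(i,j)\le24R_i.$$

*Proof.* Here $r_i$ and $R_i$ are the given tolerances, before normalization. Let $j\in C$ have the smallest $r_j$, and let $x$ be a feasible center nearest to $j$. Then $d(i,x)\le24r_i+r_j\le25r_i$. The second bound is part of (1). ∎

If $\mathcal N\subseteq\mathcal M$, we may take $x=j$, so the center belongs to its cluster.

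## 4 The Core

We treat the single metric loss in Section 4.1. In Section 4.2 we show that the answer changes with two metrics.

### 4.1 Single Metric Loss

Our main results are the following.

**Theorem 2.** *For the single metric loss with arbitrary personal subadditive trade-offs, a clustering in the $49$-core always exists.*

**Theorem 3.** *In the same setting, a clustering in the $(73,2)$-core can be computed in polynomial time.*

To prove Theorem 2, we need tolerances that are strict enough to prevent deviations, yet loose enough that no $k+1$ agents pairwise conflict. We obtain them from the following consequence of Scarf's lemma.

**Fact (Aharoni and Fleiner, 2003).** *Consider a finite hypergraph with nonempty edges in which each vertex $i$ has a linear order $\succeq_i$ on the edges containing it. There are edge weights $z_e\ge0$ with $\sum_{e\ni i}z_e\le1$ for every vertex $i$, such that every edge $e$ contains a vertex $i$ with $\sum_{e'\ni i,\ e'\succeq_i e}z_{e'}=1$.*

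Parallel edges are allowed. To see this, give each edge a private extra vertex. If that vertex satisfies the last condition for $e$, then $z_e=1$, so every other vertex of $e$ satisfies it too.

Let $\tau=\lceil n/k\rceil$. Take the agents as vertices, with one edge on the vertex set $S$ for each cluster $(S,y)$ with $|S|=\tau$. Each agent prefers edges with smaller loss and breaks ties arbitrarily. Let $z$ be given by the Fact.

Call a cluster *supported* if it has positive weight. Call agent $i$ *saturated* if $\sum_{e\ni i}z_e=1$. For a saturated agent $i$, let $\theta_i$ be her largest loss in a supported cluster containing her. The next lemma holds for the dual metric loss as well.

**Lemma 4.**

*(i) Every cluster $(S,y)$ with $|S|\ge n/k$ has a saturated member $i$ with $\theta_i\le\ell_i(S,y)$.*

*(ii) Let $W$ be a set of saturated agents, no two of whom lie in a common supported cluster. Then $|W|\le k$. If some agent is unsaturated, then $|W|\le k-1$.*

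*Proof.* For (i), choose $S'\subseteq S$ of size $\tau$ and apply the Fact to $(S',y)$. It gives a saturated $i\in S'$ who ranks all her supported clusters weakly above $(S',y)$. Hence $\theta_i\le\ell_i(S',y)\le\ell_i(S,y)$.

For (ii),
$$|W|\le\sum_e z_e=\frac1\tau\sum_{i\in\mathcal N}\sum_{e\ni i}z_e\le\frac n\tau\le k,$$
and the second inequality is strict if some agent is unsaturated. ∎

*Proof of Theorem 2.* For a saturated agent $i$, let $r_i$ and $R_i$ be the largest values of $d(i,y)$ and $\max_{j\in S}d(i,j)$, respectively, over the supported clusters $(S,y)$ containing her. The two maxima may be attained by different clusters. By monotonicity,
$$f_i(r_i,0)\le\theta_i\qquad\text{and}\qquad f_i(0,R_i)\le\theta_i.$$
For an unsaturated agent, set both tolerances to the diameter of $\mathcal N\cup\mathcal M$. Every agent $i$ then has a feasible center within distance $r_i$.

Two saturated agents in a common supported cluster do not conflict, and neither do two unsaturated agents. By Lemma 4(ii), every pairwise conflicting set therefore has at most $k$ agents.

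Theorem 1 and Corollary 1 now give a clustering $\mathcal X$ with at most $k$ clusters. By monotonicity and subadditivity, every saturated agent $i$ satisfies
$$\ell_i(\mathcal X)\le f_i(25r_i,24R_i)\le25f_i(r_i,0)+24f_i(0,R_i)\le49\,\theta_i.$$
By Lemma 4(i), $\mathcal X$ is in the $49$-core. ∎

**Algorithm description:** For Theorem 3, we search for the tolerances directly. We tighten them for agents who could deviate together, and loosen them for the agents in the certificate of Theorem 1.

An *option* is a triple $o=(j,j',y)\in\mathcal N\times\mathcal N\times\mathcal M$. It has center $y$ and radius $\delta_o=d(j,j')$. There are $L=n^2|\mathcal M|$ options. Agent $i$ is *eligible* for $o$ if $d(i,j)\le\delta_o$, and her *cost* for it is then $f_i(d(i,y),\delta_o)$.

Each agent lists her eligible options in nondecreasing order of cost and holds a pointer $p_i$ into this list. She *accepts* her first $p_i$ options and *demands* her first $p_i-1$ options. Her tolerance $r_i$ is her largest distance to the center of an accepted option. Her tolerance $R_i$ is twice the largest radius of an accepted option.

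By the triangle inequality, two agents who accept a common option do not conflict. Moreover, there is an option for which everyone is eligible. So a pairwise conflicting set contains at most one agent whose pointer is at the end of her list. This makes step 3 below well defined.

> **Algorithm 2: Tolerance Adjustment**
>
> Set $\sigma=\lceil 2n/k\rceil$ and $p_i=1$ for all $i$. Repeat:
>
> 1. If some option is demanded by at least $\sigma$ agents, decrease the pointers of exactly $\sigma$ of them by one, and start the next iteration. This is a *tightening*.
> 2. Otherwise apply Theorem 1 to the current tolerances. If there are at most $k$ parts, add centers by Corollary 1 and return the clustering.
> 3. Otherwise choose $k$ of the pairwise conflicting agents whose pointers are not at the ends of their lists, and increase these pointers by one. This is a *loosening*.

Pointers can move in both directions, so termination needs an argument. Ours uses the fact that a clique and an independent set share at most one vertex.

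**Lemma 5.** *Algorithm 2 performs at most $2nL^2+nL$ tightenings and loosenings.*

*Proof.* Consider any moment in the run, after $A$ loosenings and $B$ tightenings. Label a move of agent $i$'s pointer between $p$ and $p+1$, in either direction, by $(i,p)$. Let $a_{ip}$ and $b_{ip}$ count the increases and decreases with this label. Pointers start at $1$, so $b_{ip}\le a_{ip}\le b_{ip}+1$.

Let $V=\sum_{i,p}b_{ip}$. Then $B=V/\sigma$ and $A\le(V+nL)/k$. Since $k\sigma\ge2n$,
$$AB\le\frac{V(V+nL)}{2n}.\tag{4}$$

Fix one tightening, caused by option $o$, and one loosening. Suppose agent $i$ has label $(i,p)$ in the tightening and $(i,p')$ in the loosening, with $p\le p'$. Then $o$ is among her first $p$ options, so she accepted $o$ just before the loosening. The agents in the loosening were pairwise conflicting at that time, so there is at most one such agent.

Summing over all pairs of a tightening and a loosening gives
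$$AB\ge\sum_i\sum_{p\le p'}b_{ip}a_{ip'}\ge\frac12\sum_i\Big[\Big(\sum_pb_{ip}\Big)^2+\sum_pb_{ip}^2\Big]\ge\Big(1+\frac1L\Big)\frac{V^2}{2n},$$
where the last step applies Cauchy–Schwarz to each of the two terms. Together with (4), this yields $V\le nL^2$. Therefore $A+B\le2V+nL\le2nL^2+nL$. ∎

*Proof of Theorem 3.* By Lemma 5, Algorithm 2 returns a clustering $\mathcal X$ in polynomial time. Let $\gamma_i$ be the cost of the option at agent $i$'s final pointer. Then $f_i(r_i,0)\le\gamma_i$ and $f_i(0,R_i/2)\le\gamma_i$. Corollary 1 gives
$$\ell_i(\mathcal X)\le25f_i(r_i,0)+48f_i(0,R_i/2)\le73\,\gamma_i.$$

Let $(S,y)$ be a cluster with $|S|\ge2n/k$. Choose $j\in S$ minimizing $\max_{i\in S}d(j,i)$, let $j'\in S$ be farthest from $j$, and put $o=(j,j',y)$. Every $i\in S$ is eligible for $o$. By the choice of $j$, her cost for $o$ is at most $\ell_i(S,y)$.

At termination, fewer than $\sigma\le|S|$ agents demand $o$, so some $i\in S$ does not. For this agent, $\gamma_i\le\ell_i(S,y)$, and hence $\ell_i(\mathcal X)\le73\,\ell_i(S,y)$. ∎

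**Lower bounds:** Subadditivity cannot be dropped, even for a common trade-off that is concave and homogeneous. The next instance adapts the three-agent configuration in Theorem 1 of Cookson et al. (2025). Following Caragiannis et al. (2024), we use a distant agent to spoil one cluster.

**Theorem 4.** *For every $\alpha\ge1$, there is a single metric instance on the line, with common trade-off $f(a,b)=\sqrt{ab}$, whose $\alpha$-core is empty.*

*Proof.* Let $p=2\alpha^2+2$ and $\varepsilon=p^{-2}$. Place agents $u,v,c,w$ at $0,1,p,p^6$, and feasible centers at $\varepsilon$ and $1-\varepsilon$. Let $k=2$, so any two agents may deviate. We work with squared losses, for which a deviation must gain a factor greater than $\alpha^2$.

Each of $u,v,c$ has squared loss at most $p^2$ in a cluster without $w$, and at least $p^4/2$ in a cluster with $w$. So leaving $w$ is always a sufficient gain. If two of them are with $w$, those two deviate. Otherwise the cluster $(C,x)$ without $w$ contains at least two of them.

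*Case 1: $c\in C$.* Then $\{u,v\}$ deviates with center $x$. Each of them either leaves $w$, or keeps her positive centroid loss while her non-centroid loss falls from at least $p-1>\alpha^2$ to $1$.

*Case 2: $C=\{u,v\}$.* Let $i\in C$ be the agent at distance $1-\varepsilon$ from $x$. Then $\{i,c\}$ deviates with the other center. Agent $c$ leaves $w$. The squared loss of $i$ falls from at least $1/2$ to at most $\varepsilon p=1/p$, a factor of at least $p/2>\alpha^2$. ∎

### 4.2 Dual Metric Loss

With a common linear trade-off, a second metric does not prevent a constant approximation (Cookson et al., 2025). One might therefore expect Theorem 2 to extend to two metrics. In fact, the guarantee can fail as soon as one agent differs from the rest.

**Theorem 5.** *For every $\alpha\ge1$, there is a dual metric instance with $n=9$, $k=3$, and $\mathcal M=\mathcal N$ whose $\alpha$-core is empty. Both metrics are line metrics. Eight agents have trade-off $f(a,b)=a+b$, and the ninth has $f(a,b)=b$.*

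*Proof.* Let $p=4\alpha$, and place the agents on two lines as follows. Agent $u$ is the one who ignores her center.

| Agents | $u$ | $a_1$ | $a_2$ | $b_1,b_2$ | $c$ | $e_1,e_2$ | $w$ |
|---|---|---|---|---|---|---|---|
| Position for $d^m$ | $0$ | $0$ | $0$ | $1$ | $p$ | $p^2$ | $p^5$ |
| Position for $d^c$ | $p^4$ | $0$ | $p^3$ | $p^4$ | $p^4$ | $p^4$ | $p^4$ |

There are effectively three centers: $a_1$, $a_2$, and the position $p^4$, which we call $H$.

Say that a cluster $(C,x)$ *answers* a deviation $(S,y)$ if some $i\in C\cap S$ has $\ell_i(C,x)\le\alpha\,\ell_i(S,y)$. A clustering in the $\alpha$-core must answer each of the following six deviations with one of its clusters.

| Deviation | Members | Center | Losses | Necessary for $(C,x)$ to answer it |
|---|---|---|---|---|
| $S_1$ | $u,a_1,a_2$ | $a_1$ | $0,0,p^3$ | $C\subseteq\{u,a_1,a_2\}$ or $x\ne H$ |
| $S_2$ | $u,b_1,b_2$ | $H$ | all $1$ | $C$ avoids $\{c,e_1,e_2\}$ |
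| $S_3$ | $b_1,b_2,c$ | $H$ | all $\le p$ | $x=H$, $C$ meets $\{b_1,b_2,c\}$, and $C$ avoids $\{e_1,e_2\}$ |
| $S_4$ | $c,e_1,e_2$ | $H$ | all $\le p^2$ | $x=H$ and $C$ meets $\{c,e_1,e_2\}$ |
| $S_5^j$, $j=1,2$ | $a_j,e_1,e_2$ | $a_j$ | $p^2$ for $a_j$, others $\le2p^4$ | $x=a_j$ or $C$ meets $\{e_1,e_2\}$ |

Each condition in the last column follows from the positions and the inequality $p^{t+1}-p^t>\alpha p^t$. Moreover, any other agent clustered with $w$ has loss at least $p^5-p^2>2\alpha p^4$. So $w$'s cluster answers none of these deviations, and at most two clusters must answer all six.

Let $P$ answer $S_3$. By the table, it answers none of $S_1,S_5^1,S_5^2$, so the other cluster $P'$ answers all three. To answer both $S_5^1$ and $S_5^2$, it must contain $e_1$ or $e_2$. To answer $S_1$ as well, its center must differ from $H$.

Consequently $P'$ answers neither $S_2$ nor $S_4$. Thus $P$ answers both, which is impossible because their conditions contradict each other. ∎

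The failure comes from disagreement between agents. If they share a trade-off, the factor $3$ of Cookson et al. (2025) extends from linear functions to all subadditive ones. This addresses their question about non-additive combinations.

**Theorem 6.** *For the dual metric loss with any common subadditive trade-off $f$, a clustering in the $3$-core always exists.*

*Proof.* Use the weights and thresholds of Lemma 4. Scan the saturated agents in nondecreasing order of $\theta_i$. An agent who shares a supported cluster with an earlier leader joins one such leader. Otherwise she becomes a leader and starts a cluster, whose center is a feasible center nearest to her under $d^c$.

If there are unsaturated agents, put them all in one further cluster with an arbitrary center. By Lemma 4(ii), the resulting clustering $\mathcal X$ has at most $k$ clusters.

Let $j$ be a saturated agent with leader $i$ (possibly $j=i$) and center $x$. Let $j'$ be the member of her cluster farthest from her under $d^m$. There are supported clusters $(S,y)$ containing $i,j$ and $(S',y')$ containing $i,j'$. Since $d^c(i,x)\le d^c(i,y')$,
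$$d^c(j,x)\le d^c(j,y)+d^c(i,y)+d^c(i,y'),\qquad d^m(j,j')\le d^m(j,i)+d^m(i,j').$$
By monotonicity and subadditivity,
$$\ell_j(\mathcal X)\le f\big(d^c(j,y),d^m(j,i)\big)+f\big(d^c(i,y),0\big)+f\big(d^c(i,y'),d^m(i,j')\big)\le\theta_j+2\theta_i\le3\theta_j.$$
Lemma 4(i) completes the proof. ∎

If $\mathcal N\subseteq\mathcal M$, each leader can serve as her own center, and the further cluster can use any of its members.

## 5 Discussion

When both losses are measured in the same space, proportional fairness survives arbitrary disagreement about how to weigh them. When they are measured in different spaces, one dissenting agent can destroy it.

The main remaining question is computational. Can a constant approximation be found in polynomial time for coalitions of size $n/k$? Our algorithm requires size $2n/k$, and we know of no hardness result for the original size. The optimal constant in Theorem 2 is also open. It is at most $49$, and at least $2.1508$ by the centroid lower bound of Cookson et al. (2026a).

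Theorem 5 uses agents who care about both distances. We do not know whether two metrics admit a constant approximation when every agent cares about only one of them. Finally, personal trade-offs would usually be reported by the agents themselves, which raises the question of whether they can be elicited truthfully.
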